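# TPS: Rate-Optimal Constrained Prompt Optimization with an Inexact Rewriter

Claude

*Autonomous unpublished manuscript*

## Abstract

A system prompt often has to maximize task reward while keeping $m$ costs within budget. Dong et al. (2026) analyze this problem for a rewriter that removes, in expectation, a fraction $\rho$ of a prompt's Lagrangian suboptimality, up to a residual $\eta$. Their primal–dual bound decays no faster than $T^{-1/2}$, requires a strongly concave surrogate, and concerns an average that need not be a prompt. We introduce Tempered Pool Search (TPS). After $T$ rewrites it returns a mixture of at most $m+1$ prompts and a multiplier whose expected gap is at most $2\eta/\rho+7Be^{-c\rho T/m}$, where $B$ bounds the range of the Lagrangian. No surrogate, concavity, or smoothness is needed. The factor $2$ can be replaced by any constant above $1$ at the cost of a smaller $c$. A matching lower bound shows that the exponent $\rho T/m$ and the floor $\eta/\rho$ are optimal among all randomized algorithms.

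## 1 Introduction

Each step of prompt optimization costs an LLM call and a batch of agent rollouts. When deployment imposes budgets on tool use, length, or safety, it matters how many extra steps those budgets cost. Without constraints, a rewriter with contraction rate $\rho$ and no residual reaches error $\delta$ in about $\rho^{-1}\log(B/\delta)$ steps. With constraints, the guarantee for CAPO (Dong et al., 2026, Theorem 6.1) needs at least order $\delta^{-2}$ steps.

Cutting planes are the usual remedy when constraints are few, but a rewriter is a weak oracle for them. It supplies no gradient and no certificate. When it fails to improve a prompt, the optimizer cannot tell whether the prompt was already good or the call was unlucky. Repeating calls until the answer is reliable costs a logarithmic factor at every cut.

TPS tolerates wrong answers instead. It asks for an improvement of a given size, raises the request after a success, and lowers it after a failure. The same number serves as the temperature of a Gibbs distribution that selects the next multiplier. The results are:

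- **Exponential convergence without a surrogate.** TPS reaches expected gap $\delta\ge 2\eta/\rho$ with $O(m\rho^{-1}\log(B/\delta))$ rewrites, on an arbitrary set of prompts (§5.1).
- **A guarantee for actual prompts.** The output mixes at most $m+1$ generated prompts. Under the assumptions of Dong et al., a single prompt converges at the same exponential rate (§5.1).
- **Matching lower bounds.** The rewrite count is optimal up to a constant. Even under all the surrogate assumptions, the exponent can improve by at most a factor $O(\log m)$ (§5.2).

## 2 Related Work

**Guarantees for prompt optimization.** Dong et al. (2026) introduced the model studied here and the rewrite-and-retain step that we reuse. SPLICE (Acharya et al., 2026) and POLCA (Ren et al., 2026) give rates for a single score, assuming that a proposal gains a fixed increment with fixed probability. TPS handles $m$ separate thresholds.

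**Problems with few constraints.** Nested methods run cutting planes on the multipliers and solve each inner problem accurately (Xu, 2020; Usmanova et al., 2021). The closest result is due to Fomin and Gasnikov (2026). For smooth, strongly convex inner problems with condition number $L/\mu$, they need $O((m+\sqrt{mL/\mu})\log(B/\delta))$ gradients after initialization. Their count of cuts across changing levels is the nearest precedent for our potential argument. Their method uses exact gradients and certified quadratic bounds, which a rewriter does not provide. Theorem 5.4 shows that for rewriters the factors $m$ and $1/\rho$ must multiply.

**Levels, temperatures, and unreliable steps.** Target values for an oracle appear in level methods (Lemaréchal et al., 1995; de Oliveira and Sagastizábal, 2014) and lazy conditional gradients (Braun et al., 2019), where the oracle's answers are certified. We borrow Gibbs distributions from annealing (Kalai and Vempala, 2006). Densities also replace localization sets in corruption-robust search (Paes Leme et al., 2022). Our count of upward and downward steps resembles that of Cartis and Scheinberg (2018) for probabilistic line search. The new ingredient is a reference temperature defined in hindsight from the final pool. It makes the count valid for every sequence of oracle answers.

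## 3 Constrained Search with a Rewrite Oracle

### 3.1 Problem Formulation

A prompt $p$ has reward $R(p)$ and residual vector $g(p)\in\mathbb R^m$, whose entries are costs minus thresholds. Let $\Lambda=[0,\lambda_{\max}]^m$ and
$$J(p,\lambda)=R(p)-\lambda^\top g(p).$$
Extend $R$, $g$, and $J$ linearly to finite mixtures $w$ of prompts. Let $d$ be the dual function $\sup_pJ(p,\cdot)$, or any measurable function above it. The primal–dual gap is
$$\mathcal G(w,\lambda)=d(\lambda)-\min_{\lambda'\in\Lambda}J(w,\lambda').$$
For every feasible mixture $w'$, it bounds $R(w')-R(w)+\lambda_{\max}\|g(w)_+\|_1$ from above.

An algorithm starts with one prompt $p_0$. In one *rewrite*, it submits a prompt $p$ that it holds and a multiplier $\lambda$, and receives a child $p^+$. It observes only $R$ and $g$ of the prompts it holds. It outputs a mixture of those prompts and a multiplier. We make two assumptions.

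**R1 (Range).** $d(\lambda)-J(p,\lambda')\le B$ for all $p,\lambda,\lambda'$.

**R2 (Expected contraction).** For some $\rho\in(0,1]$ and $\eta\ge0$, every rewrite satisfies
$$\mathbb E[d(\lambda)-J(p^+,\lambda)\mid\text{past}]\le(1-\rho)\bigl(d(\lambda)-J(p,\lambda)\bigr)+\eta .$$

The rewriter may otherwise be adversarial and may depend on the history. Write $\bar\eta=\eta/\rho$.

**The surrogate setting.** Dong et al. score prompts through a map $\phi$ into a compact convex set $\Theta$, with $d(\lambda)=\max_{\theta\in\Theta}J(\theta,\lambda)$. Their assumptions A1–A2 say that $J(\cdot,\lambda)$ is $\mu$-strongly concave and $L$-smooth, and that $\|g\|_2\le G_g$. Their assumptions B1–B2 say that $v=\phi(p^+)-\phi(p)$ satisfies, conditionally on the past,
$$\mathbb E\langle\nabla J,v\rangle\ge\kappa\|\nabla J\|^2-\epsilon_t,\qquad \mathbb E\|v\|^2\le\nu\|\nabla J\|^2+\sigma_d^2,$$
where $\nabla J=\nabla_\theta J(\phi(p),\lambda)$. We read these as properties of the rewriter, valid at every call.

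The proposition in their Appendix A.2 then gives R2 with $\rho=2\mu(\kappa-L\nu/2)$, assumed to lie in $(0,1]$, and $\eta=\sup_t\epsilon_t+L\sigma_d^2/2$. R1 holds with $B=B_{\max}+G_gD_\Lambda$, where $B_{\max}$ bounds the range of each $J(\cdot,\lambda)$ and $D_\Lambda=\operatorname{diam}\Lambda$. The surrogate setting is therefore a special case of R1–R2.

### 3.2 Limits of Existing Dual Updates

For dual steps $\beta_t$ with sum $S_T$, Theorem 6.1 of Dong et al. bounds the expected gap of the averaged iterates by
$$\frac{D_\Lambda^2+G_g^2\sum_t\beta_t^2}{2S_T}+\frac{\sum_t\beta_t\,\mathbb E[\varepsilon_t^{\rm pr}]}{S_T}.\tag{1}$$
Here $\varepsilon_t^{\rm pr}$ is the Lagrangian suboptimality of the selected prompt. Its recursion has fixed point $\bar\eta$ when pruning and extraction are exact. The first term is at least $G_gD_\Lambda/\sqrt T$ for every choice of steps.

Nesting the rewriter inside the center-of-gravity method does better. When $\eta=0$, it makes order $m\log(B/\delta)$ cuts, with about $\rho^{-1}\log(B/\delta)$ rewrites for each. TPS needs only $O(1/\rho)$ rewrites per cut.

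## 4 TPS: Pool Search with an Adaptive Temperature

### 4.1 Probing a Multiplier

For a finite pool $P$, put
$$d_P(\lambda)=\max_{p\in P}J(p,\lambda),\qquad V(P)=\min_{\lambda\in\Lambda}d_P(\lambda).$$
The procedure $\mathrm{Probe}(P,\lambda,h)$ starts from the best prompt of $P$ at $\lambda$. It makes $N$ successive rewrites at $\lambda$, each time keeping the better of parent and child. It returns the final prompt $p$. The probe is a *hit* if $J(p,\lambda)>V(P)+h$, and a *miss* otherwise.

By the minimax theorem, some mixture $w$ on $P$ has $\min_\lambda J(w,\lambda)=V(P)$. We can take it to have at most $m+1$ atoms, as in Cotter et al. (2019). Indeed, maximizing $R$ over mixtures with the same $g$ is a linear program with $m+1$ equality constraints, and a basic optimal solution will do. For this mixture, $\mathcal G(w,\lambda)=d(\lambda)-V(P)$.

### 4.2 Search and Selection

A miss suggests that the gap at the probed multiplier is small. The search phase collects such multipliers. The selection phase screens them against increasing thresholds, so that an occasional false miss cannot dominate the expected gap.

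**Algorithm 1: TPS.** Input: $p_0$, $B$, and integers $K\ge2000m$ and $N\ge1$.

1. Set $s=1/(10m)$, $\ell=K/(2000m)$, $\varepsilon=Be^{-\ell}$, $P_0=\{p_0\}$, and $h_0=B$. Write $d_t=d_{P_t}$ and $V_t=V(P_t)$.
2. *Search.* For $t=0,\dots,K-1$:
   - Let $\lambda_t$ be the mean of the density on $\Lambda$ proportional to $\exp(-8m\,d_t/h_t)$.
   - Run $\mathrm{Probe}(P_t,\lambda_t,h_t)$ and add the returned prompt to form $P_{t+1}$.
   - Set $h_{t+1}=e^{s}h_t$ after a hit and $h_{t+1}=e^{-s}h_t$ after a miss.
3. Let $\mathcal C$ be the set of misses $t$ with $h_t\le\varepsilon+(V_K-V_t)/4$. Set $\hat\lambda=\lambda_t$ for a uniformly random $t\in\mathcal C$.
4. *Selection.* For $n=0,\dots,\lceil\ell\rceil$, run $\mathrm{Probe}(P_K,\hat\lambda,5^n\varepsilon)$. After each hit, redraw $\hat\lambda$ independently as in step 3.
5. Return $\hat\lambda$ and an optimal mixture $w$ on $P_K$ with at most $m+1$ atoms.

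Lemma A.3 shows that $\mathcal C$ is never empty. The algorithm makes at most $2KN$ rewrites.

## 5 Rewrite Complexity

### 5.1 Upper Bounds

**Theorem 5.1 (Exponential rewrite-oracle bound).** *Assume R1–R2. Let $\gamma\in(0,1]$, $K\ge 2000m$, and $\rho N\ge(10/\gamma)\log(250/\gamma)$. Then TPS satisfies*
$$\mathbb E\,\mathcal G(w,\hat\lambda)\le(1+\gamma)\frac\eta\rho+6B\exp\Bigl(-\frac K{2000m}\Bigr).$$

**Corollary 5.2 (Rates for a budget of $T$ rewrites).**

*(i) With $N=\lceil56/\rho\rceil$ and $K=\lfloor T/(2N)\rfloor$, there is an absolute constant $c>0$ such that*
$$\mathbb E\,\mathcal G\le\frac{2\eta}\rho+7Be^{-c\rho T/m}.$$

*(ii) With $K=\lceil2000m\log T\rceil$ and $N=\lfloor T/(2K)\rfloor$, as soon as $\rho N\ge56$,*
$$\mathbb E\,\mathcal G\le\frac\eta\rho\Bigl(1+O\Bigl(\frac{m\log^2T}{\rho T}\Bigr)\Bigr)+\frac{6B}T .$$

Part (i) replaces the $T^{-1/2}$ term of (1) by an exponential. Part (ii) requires no knowledge of $\rho$ or $\eta$, and approaches the exact floor at a nearly $1/T$ rate. If the residuals tend to zero over time, restarting (ii) with doubling budgets drives the expected gap to zero.

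**Corollary 5.3 (Surrogate gap and a single prompt).** *In the surrogate setting, let $(\theta^\star,\lambda^\star)$ be a saddle point. Let $\bar\theta=\sum_pw_p\phi(p)$ and draw $\hat p\sim w$. Then*
$$d(\hat\lambda)-\min_\lambda J(\bar\theta,\lambda)\le\mathcal G(w,\hat\lambda),\qquad \mathbb E\|\phi(\hat p)-\theta^\star\|^2\le\frac2\mu\,\mathbb E\,\mathcal G(w,\hat\lambda).$$

The first inequality shows that our bounds apply to the same gap as (1). The second concerns one text prompt.

**Evaluation noise.** Suppose TPS uses a cached affine estimate of each $J(p,\cdot)$, accurate to within $\zeta$ on $\Lambda$. These estimates satisfy R1–R2 with $d+\zeta$, $B+2\zeta$, and $\eta+2\zeta$ in place of $d$, $B$, and $\eta$. Their gap bounds the true gap from above. The results therefore hold with these values.

### 5.2 Lower Bounds

**Theorem 5.4 (Optimality).** *Let $m,T\ge1$, $\rho\in(0,1]$, and $0\le\eta/\rho\le B/2$. For every randomized algorithm making at most $T$ rewrites, there is an instance satisfying R1–R2, with $d=\sup_pJ(p,\cdot)$, on which*
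$$\mathbb E\,\mathcal G\ \ge\ \mathbb E\Bigl[\min_\lambda d(\lambda)-\min_\lambda J(w,\lambda)\Bigr]\ \ge\ \frac\eta\rho+\frac B{32}\,16^{-4\rho T/m}.$$

Combine this with Theorem 5.1 for $\gamma=1/2$. For every $\delta>0$ with $2\eta/\rho\le\delta\le B/64$, the optimal number of rewrites for expected gap $\delta$ is
$$\Theta\Bigl(\frac m\rho\log\frac B\delta\Bigr).$$
The lower bound holds even if the algorithm is asked only for the mixture.

**Theorem 5.5 (Lower bound in the surrogate setting).** *There are absolute constants $c_0,m_0>0$ with the following property. Let $m\ge m_0$, $\rho\in(0,1]$, $B>0$, and $T\le c_0m/\rho$. For every randomized algorithm making at most $T$ rewrites, there is a surrogate instance with $L=\mu$, rate $\rho$, $\eta=0$, and range bound $B$ on which $\mathbb E\,\mathcal G\ge c_0B/m^5$.*

Hence any bound $O(Be^{-\alpha\rho T})$ that is valid throughout the surrogate setting with $\eta=0$ has $\alpha=O((\log m)/m)$. Appendix A proves the upper bounds and Appendix B proves the lower bounds.

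## 6 Limitations

TPS changes CAPO's dual update, so our results do not give a faster rate for CAPO itself. TPS also keeps up to $K+1$ prompts, and it models evaluation noise by a uniform error rather than by pruning and extraction losses. We count rewrites and not the cost of computing Gibbs means, although any point of halfspace depth at least $1/3$ would serve in the proof. The constants are large, so (1) can be smaller for short runs. We report no experiments. In the narrower surrogate setting, we do not know whether $m$ and $\log(B/\delta)$ must multiply at very high accuracy.

## 7 Conclusion

For a rewriter that contracts in expectation, $m$ constraints multiply the worst-case cost of prompt optimization by $\Theta(m)$. The dependence on accuracy stays logarithmic down to a constant multiple of the floor $\eta/\rho$. Reaching this rate requires neither a concave surrogate nor certified inner solves.

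# Appendix

## A Analysis of TPS

### A.1 Reliability of a Probe

**Lemma A.1 (False misses are rare).** *Let $a,h>0$, $r=4+\bar\eta/a$, and $q=2e^{-2\rho N/r}$. Suppose that*
$$d(\lambda)-V(P)\ge\bar\eta+4\max(a,h).$$
*Then, conditionally on the past, $\mathrm{Probe}(P,\lambda,h)$ misses with probability at most $q$.*

*Proof.* Write $d(\lambda)-V(P)=\bar\eta+x$ and put $z=\bar\eta+x/2$. Let $\Delta_n$ be $d(\lambda)$ minus the score of the prompt kept after $n$ rewrites. Then $0\le\Delta_{n+1}\le\Delta_n$ and $\Delta_0\le\bar\eta+x$.

If $\Delta_n>z$, convexity of $(\cdot-z)_+$ on $[0,\Delta_n]$ gives
$$(\Delta_{n+1}-z)_+\le(\Delta_n-z)\,\Delta_{n+1}/\Delta_n.$$
By R2, the conditional mean of $\Delta_{n+1}/\Delta_n$ is at most $1-\rho(1-\bar\eta/z)$. Since $x\ge4a$, we have $1-\bar\eta/z\ge2a/(\bar\eta+2a)\ge2/r$. If $\Delta_n\le z$, then $(\Delta_{n+1}-z)_+=0$. Iterating,
$$\mathbb E(\Delta_N-z)_+\le\frac x2\,e^{-2\rho N/r}.$$
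A miss implies $\Delta_N\ge\bar\eta+x-h\ge z+x/4$. Markov's inequality completes the proof. ∎

### A.2 Gibbs Integrals

Let $Z(u)=|\Lambda|^{-1}\int_\Lambda e^{-u}$. We use Grünbaum's inequality in the following form (Lovász and Vempala, 2007, Lemma 5.12): under a log-concave probability density, every closed halfspace containing the mean has mass at least $1/e$.

**Lemma A.2 (Heating and cutting).** *Let $u$ be continuous and convex on $\Lambda$, with minimum $0$.*

*(i) For $\alpha\ge1$, $Z(u)\le Z(u/\alpha)\le\alpha^mZ(u)$.*

*(ii) Let $\bar\lambda$ be the mean of the probability measure $Q\propto e^{-u}$. If $v$ is affine and $v(\bar\lambda)\ge8m$, then $Z(\max(u,v))\le e^{-1/5}Z(u)$.*

*Proof.* (i) The first inequality holds because $u\ge0$. For the second, translate a minimizer to the origin. Then $\Lambda/\alpha\subseteq\Lambda$ and $u(\lambda/\alpha)\le u(\lambda)/\alpha$. Hence
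$$\int_\Lambda e^{-u/\alpha}\le\int_\Lambda e^{-u(\lambda/\alpha)}\,d\lambda\le\alpha^m\int_\Lambda e^{-u}.$$

(ii) Part (i) gives $\mathbb E_Qe^{u/2}\le2^m$, so $Q(u>6m)\le2^me^{-3m}<1/10$. Grünbaum's inequality gives $Q(v\ge8m)\ge1/3$. Thus $v-u\ge2$ with probability at least $7/30$, and
$$\frac{Z(\max(u,v))}{Z(u)}=\mathbb E_Qe^{-(v-u)_+}\le1-\frac7{30}(1-e^{-2})<\frac45<e^{-1/5}.\qquad∎$$

### A.3 Counting Candidates in Hindsight

The next lemma does not use R2.

**Lemma A.3 (Many candidates).** *On every run of the search phase, $|\mathcal C|\ge K/4$.*

*Proof.* Put $y_t=\varepsilon+(V_K-V_t)/4$. This sequence is nonincreasing, with $y_K=\varepsilon$ and $y_0\le B/e+B/4<B$. Every $h_t$ lies on the grid $\{Be^{js}:j\in\mathbb Z\}$. Let $\sigma_t$ be the largest grid point that is at most $y_t$. Then $\sigma_t$ is nonincreasing and $\sigma_t>e^{-s}y_t$. Define the reference temperature
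$$H_t=\max(h_t,\sigma_t),\qquad H_0=B.$$

Each round has one of four types. The last column follows because $h_t$ and $\sigma_t$ lie on the same grid.

| Type | Condition | Count | Change in $H$ |
|---|---|---|---|
| hot hit | hit, $h_t\ge\sigma_t$ | $n_1$ | $H_{t+1}=e^sH_t$ |
| hot miss | miss, $h_t>\sigma_t$ | $n_2$ | $H_{t+1}=e^{-s}H_t$ |
| cold hit | hit, $h_t<\sigma_t$ | $n_3$ | $H_{t+1}\le H_t$ |
| cold miss | miss, $h_t\le\sigma_t$ | $n_4$ | $H_{t+1}\le H_t$ |

The cold misses are exactly the elements of $\mathcal C$.

*Hot hits.* Define
$$\Psi_t=\log Z\bigl(8m(d_t-V_t)/H_t\bigr)\le0.$$
We pass from $\Psi_t$ to $\Psi_{t+1}$ in three steps.

1. Replace $d_t$ by $d_{t+1}$. This cannot increase the value. In a hot hit $H_t=h_t$, so Lemma A.2(ii) shows that the value drops by at least $1/5$.
2. Replace $V_t$ by $V_{t+1}$. This adds $8m(V_{t+1}-V_t)/H_t\le32e^sm\,(y_t-y_{t+1})/y_t\le36m\log(y_t/y_{t+1})$.
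3. Replace $H_t$ by $H_{t+1}$. By Lemma A.2(i), this adds at most $ms=1/10$ in a hot hit, and at most $0$ otherwise.

Summing over $t$ gives $\Psi_K\le36m\ell-n_1/10$.

For a lower bound, R1 gives $8m(d_K-V_K)/B\le8m$ on $\Lambda$. Since $H_K\ge\sigma_K$ and $1\le B/\sigma_K\le e^{\ell+s}$, Lemma A.2(i) yields
$$\Psi_K\ge-8m-m(\ell+s)\ge-10m\ell .$$
Therefore $n_1\le460m\ell$.

*Hot misses.* The table gives $\sigma_K\le H_K\le Be^{s(n_1-n_2)}$. Hence $n_2\le n_1+\ell/s+1\le471m\ell$.

*Cold hits.* The quantity $s^{-1}\log(H_t/h_t)$ is nonnegative and starts at $0$. Hot rounds leave it unchanged. A cold hit lowers it by at least $1$, and a cold miss raises it by at most $1$. Hence $n_3\le n_4$.

Altogether, $2000m\ell=K\le931m\ell+2n_4$, so $n_4\ge K/4$. ∎

### A.4 Proof of Theorem 5.1

Take $a=\max(\varepsilon,\gamma\bar\eta/6)$, with $r$ and $q$ as in Lemma A.1. Then $4\le r\le10/\gamma$, so $\rho N\ge r\log(25r)$ and
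$$q\le\frac1{300r^2}<10^{-3}.\tag{2}$$
Write $\Gamma(\lambda)=d(\lambda)-V_K=\mathcal G(w,\lambda)$, which is at most $B$. Call $\lambda$ *bad* if $\Gamma(\lambda)>\bar\eta+4a=ra$.

**Few candidates are bad.** Call round $t$ a *false miss* if it is a miss and $d(\lambda_t)-V_t\ge\bar\eta+4\max(a,h_t)$. This inequality is determined before the probe starts. By Lemma A.1, each round is a false miss with conditional probability at most $q$. Let $X$ be the number of false misses.

If $t\in\mathcal C$ and $\lambda_t$ is bad, then
$$d(\lambda_t)-V_t>\bar\eta+4a+(V_K-V_t)\ge\bar\eta+4\max(a,h_t),$$
so $t$ is a false miss. By Lemma A.3, the fraction $b$ of rounds in $\mathcal C$ with a bad multiplier is at most $4X/K$. With $j=\lceil K/80\rceil$, a union bound over sets of $j$ rounds gives
$$\mathbb E b\le4q,\qquad \Pr(b>1/20)\le\binom Kjq^j\le(80eq)^j\le e^{-K/80}\le\varepsilon/B.\tag{3}$$

**Selection removes large errors.** Condition on a search phase with $b\le1/20$. Put $\omega_n=5^n\varepsilon$. Let $\Gamma_n$ be the gap of the candidate entering test $n$, and $\hat\Gamma$ the gap of the output.

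If $\Gamma_n\le\omega_n$, neither test $n$ nor any later test can hit, so that candidate is final. In particular, continuing the loop forever would not change the output, since $\omega_n\ge B$ for $n\ge\ell$.

Let $i$ be the last index with $\omega_i\le a$, and $k$ the first with $\omega_k\ge ra$. Then $\omega_k<5ra$ and $1\le k-i\le2+\log_5r$.

A candidate that enters test $k$ and is not bad is final. So the output is bad only if a bad candidate survives test $i$, or a bad one is drawn after one of the tests $i,\dots,k-1$. By Lemma A.1,
$$\Pr(\hat\Gamma>ra)\le q+(2+\log_5r)\,b.\tag{4}$$

Now let $n\ge k$. The event $\Gamma_{n+1}>\omega_{n+1}$ requires $\Gamma_n>\omega_n$. It also requires either that a bad candidate is drawn after test $n$, or that this test misses although $\Gamma_n>5\omega_n\ge\bar\eta+4\max(a,\omega_n)$. These alternatives have total conditional probability at most $b+q$. By induction,
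$$\Pr(\hat\Gamma>\omega_{k+j})\le\Pr(\Gamma_{k+j}>\omega_{k+j})\le(b+q)^j\qquad(j\ge1).\tag{5}$$
Since $b+q\le0.051$, we have $\sum_{j\ge1}5^j(b+q)^j\le7(b+q)$. Equations (4) and (5) now give
$$\begin{aligned}\mathbb E(\hat\Gamma-ra)_+&\le\omega_{k+1}\Pr(\hat\Gamma>ra)+\sum_{j\ge1}\omega_{k+j+1}\Pr(\hat\Gamma>\omega_{k+j})\\&\le25ra\bigl[8q+(9+\log_5r)\,b\bigr].\end{aligned}$$

**Conclusion.** Remove the conditioning, using $\hat\Gamma\le B$ when $b>1/20$. For $r\ge4$ we have $44+4\log_5r\le12r$. Thus (2) and (3) give
$$\mathbb E\hat\Gamma\le ra+300r^2qa+\varepsilon\le\bar\eta+6a\le(1+\gamma)\bar\eta+6\varepsilon.\qquad∎$$

### A.5 Proofs of the Corollaries

*Corollary 5.2.* For (i), take $\gamma=1$ and use $10\log250<56$, $N\le57/\rho$, and $K\ge T/(2N)-1$. This gives the claim with $c=1/228000$. If $K<2000m$, the claimed bound exceeds $B$, so any output satisfies it. For (ii), take $\gamma=\min\{1,\,10\log(25\rho N)/(\rho N)\}$. ∎

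*Corollary 5.3.* Concavity gives $J(\bar\theta,\lambda)\ge J(w,\lambda)$ for all $\lambda$, which proves the first inequality. For the second, $d(\hat\lambda)\ge J(\theta^\star,\hat\lambda)\ge J(\theta^\star,\lambda^\star)$. Strong concavity at the maximizer $\theta^\star$ of $J(\cdot,\lambda^\star)$ then gives
$$\mathcal G(w,\hat\lambda)\ge J(\theta^\star,\lambda^\star)-J(w,\lambda^\star)\ge\frac\mu2\sum_pw_p\|\phi(p)-\theta^\star\|^2.\qquad∎$$

## B Lower Bounds

Every affine function on $\Lambda$ has the form $R-\lambda^\top g$. We may therefore specify prompts by affine functions, replace $\Lambda$ by any $m$-dimensional cube, and rescale $J$.

### B.1 Proof of Theorem 5.4

The instance adapts the nested-interval constructions of Nemirovski and Yudin (1983) and Braun et al. (2017). We add a hidden optimal prompt to obtain a primal lower bound. Normalize $B=4$ and $\Lambda=[-1,1]^m$.

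**Instance.** Draw independent uniform signs $b_{ij}$ for $1\le i\le m$ and $j\ge0$. Put $c_{i0}=0$ and $c_{i,j+1}=c_{ij}+b_{ij}4^{-j}/2$. Let $\lambda_i^\star=\lim_jc_{ij}$. Define
$$f_{ij}(\lambda)=4^{-j}\bigl(4^{-j-1}-b_{ij}(\lambda_i-c_{ij})\bigr),\qquad u_{ij}(\lambda)=4^{-j}\bigl(4^{-j-1}+|\lambda_i-c_{ij}|\bigr).$$
These functions have four properties.

1. $f_{ij}(\lambda^\star)\le0$, because $b_{ij}(\lambda^\star_i-c_{ij})\ge4^{-j}/3$.
2. $|f_{ij}|\le u_{ij}$, and $u_{i,j+1}\le u_{ij}$ by the triangle inequality.
3. $u_{ij}\ge16^{-j}/4$, and $u_{ij}\to0$ uniformly as $j\to\infty$.
4. $u_{ij}$ depends only on the signs $b_{ik}$ with $k<j$. For each $\lambda$, at least one value of $b_{ij}$ gives $f_{ij}(\lambda)=u_{ij}(\lambda)$.

The prompts are the functions $f_{ij}$, the initial prompt $p_0\equiv0$, and a constant prompt $p^\star\equiv\xi$ with $\xi=16^{-4\rho T/m}/4$. Let $F$ be their pointwise maximum. Add a copy of each prompt raised by $\bar\eta$; the algorithm will never receive these copies. Then $d=F+\bar\eta$. The unraised prompts take values in $[-3/4,5/4]$ and $\bar\eta\le2$, so R1 holds.

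**Rewriter.** With probability $1-\rho$, independently at each call, the rewriter returns the parent. Otherwise it runs the following scan. Here $n_i$ is the number of signs exposed so far in coordinate $i$, over all calls.

- If $\max_iu_{i,n_i}(\lambda)<\xi$, return the best of $p^\star$ and the exposed functions $f_{ij}$ at $\lambda$.
- Otherwise, choose the first $i$ maximizing $u_{i,n_i}(\lambda)$. Expose $b_{ij}$ for $j=n_i$ and increment $n_i$. If $f_{ij}(\lambda)=u_{ij}(\lambda)$, return the best exposed function at $\lambda$. If not, repeat.

The scan terminates by property 3. By property 2, the returned prompt attains $F(\lambda)$. Its suboptimality is exactly $\bar\eta$, so R2 holds with equality for every choice of signs.

**Counting exposures.** The algorithm's view depends on the signs only through those already exposed. By property 4, each exposure ends its scan with conditional probability at least $1/2$. The expected total number of exposures is therefore at most $2\rho T$.

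By property 3, $p^\star$ can be returned only when every $n_i$ exceeds $4\rho T/m$. By Markov's inequality, this happens with probability at most $1/2$. If $p^\star$ is never returned, property 1 gives $J(w,\lambda^\star)\le0$. In all cases $J(w,\lambda^\star)\le\xi$. Since $\min d\ge\xi+\bar\eta$,
$$\mathbb E\bigl[\min d-\min_\lambda J(w,\lambda)\bigr]\ge\bar\eta+\xi/2 .$$
Some fixed choice of signs attains at least this average. ∎

### B.2 Proof of Theorem 5.5

We use the Wishart conditioning argument of Braverman et al. (2020). Let $n=m+1$, let $A$ be a $k\times n$ standard Gaussian matrix, and put $W=A^\top A$. We need two standard facts (Muirhead, 1982, Chapter 3).

- **(W1)** The variables $W_{11}\sim\chi^2_k$ and $(W_{i1})_{i\ge2}/\sqrt{W_{11}}\sim\mathcal N(0,I)$ are independent. The Schur complement of $W_{11}$ is independent of both, and is Wishart of dimension $n-1$ with $k-1$ degrees of freedom.
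- **(W2)** If $k=n+2$, then $\mathbb E\operatorname{tr}W^{-1}=n$.

**Instance.** Identify $\Lambda$ with $\{x\in\mathbb R^n:x_1=1,\ \|x\|_\infty\le10\sqrt n\}$. The prompts are the points of the ball $\Theta\subset\mathbb R^k$ of radius $10n\|A\|$ about the origin, with $p_0=0$. Put
$$J(\theta,x)=\langle\theta,Ax\rangle-\tfrac12\|\theta\|^2,\qquad\text{so that}\qquad d(x)=\tfrac12x^\top Wx .$$
The rewriter returns $Ax$ with probability $\rho$, and the parent otherwise. This is a surrogate instance with $L=\mu=1$, $\kappa=\nu=\rho$, and $\epsilon_t=\sigma_d=0$. Its rate is $\rho$, and its range in R1 is at most $200n^2\|A\|^2$. The scores of a new child are determined by $x$ and $Wx$.

**Indistinguishability.** Fix the algorithm's randomness and the rewriter's coins, and suppose at most $10\rho T$ coins succeed. The whole run, together with $d(\hat x)$ at the output multiplier $\hat x$, is then determined by $M\le10\rho T+1$ adaptive matrix–vector products with $W$. We may take the query vectors to be orthonormal.

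Apply rotational invariance and (W1) after each product. This expresses the transcript as a function, not depending on $k$, of independent standard Gaussian vectors and independent variables $\chi^2_k,\dots,\chi^2_{k-M+1}$. With $\Gamma$ now the gamma function and $\psi=\Gamma'/\Gamma$,
$$\mathrm{KL}(\chi^2_j\,\|\,\chi^2_{j+3})=\log\frac{\Gamma(j/2+3/2)}{\Gamma(j/2)}-\tfrac32\psi(j/2)\le\tfrac98\psi'(j/2)=O(1/j).$$
By Pinsker's inequality, the transcripts for $k=n-1$ and $k=n+2$ are at total variation distance $O(\sqrt{M/m})$ when $M\le m/2$. This is at most $0.1$ if $c_0$ is small and $m_0$ is large.

**The two cases.** For $k=n+2$, (W2) and Markov's inequality give $\lambda_{\min}(W)\ge1/(10n)$ with probability at least $0.9$. On that event $d(\hat x)\ge1/(20n)$, since $\|\hat x\|\ge1$. The bound on the number of successful coins fails with probability at most $0.1$. So for $k=n-1$, we still have $d(\hat x)\ge1/(20n)$ with probability at least $0.7$.

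For $k=n-1$, the kernel of $A$ is spanned by a uniformly random unit vector $v$. The density of $v_1$ is at most $\sqrt{n/(2\pi)}$, so $|v_1|\ge1/(10\sqrt n)$ with probability at least $0.9$. On that event $v/v_1\in\Lambda$ and $\min d=0$. Also, $\|A\|^2\le\|A\|_F^2\le10n^2$ with probability at least $0.9$.

With probability at least $1/2$, therefore, R1 holds with $B=2000n^4$ and
$$\mathcal G\ge d(\hat x)-\min d\ge\frac1{20n}.$$
Hence some fixed $A$ satisfies R1 and has $\mathbb E\,\mathcal G\ge1/(40n)=B/(80000n^5)$. Rescaling $J$ completes the proof. ∎
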